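# Biased-Belief Equilibrium Outcomes of Finite Games Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which strategy profiles of a finite two-player game are outcomes of a biased-belief equilibrium (BBE) in the sense of Heller and Winter (2020). No algorithm answers this question, even for pure profiles of games whose payoffs are −1, 0 and 1. For strong BBE, a single game with integer payoffs has a set of outcomes that is not semialgebraic and whose rational points cannot be recognized by any algorithm. The question is also undecidable for monotone weak BBE and for non-monotone strong BBE. All the games we construct have payoff ties. For the remaining variant, weak BBE, we prove an exact and decidable folk theorem that holds in every finite two-player game.

## 1 Introduction

A player who misperceives his opponent may benefit from it, because the opponent adapts to the behavior that the misperception induces. Heller and Winter (2020; henceforth HW) build an equilibrium concept on this idea. Each player has a continuous function that turns the opponent's real strategy into a perceived one. He best-replies to what he perceives, and he cannot gain by adopting another function. The main notion, BBE, also requires the equilibrium functions to be monotone and disregards certain implausible reactions to a deviation.

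In interval games with strategic complements or substitutes, HW essentially reduce the outcomes of this concept to three inequalities for each player. In finite games they analyze examples, and they prove a folk theorem for a weaker notion under a support condition. It is natural to ask for the list of conditions that describes the BBE outcomes of an arbitrary bimatrix game. We show that no effectively checkable list exists.

**Solution Concepts.** HW define five notions. They differ in whether equilibrium beliefs must be monotone, and in which equilibria of the new biased game a deviator must fail to gain. We determine, for each notion, whether its outcomes can be recognized from rational payoffs and a rational strategy profile.

| Notion | Monotone beliefs | Deviator fails to gain in | Recognizing outcomes |
|---|---|---|---|
| BBE | required | some plausible equilibrium | undecidable |
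| Monotone weak BBE | required | some equilibrium | undecidable |
| Strong BBE | required | every equilibrium | undecidable in one fixed game |
| Non-monotone strong BBE | not required | every equilibrium | undecidable |
| Weak BBE | not required | some equilibrium | decidable |

**Main Results.** Proposition 1 converts a loop in a simplicial complex into a game with a distinguished pure profile. If the loop cannot be contracted, the profile is a BBE outcome, supported by one blind belief and one undistorted belief. If the loop can be contracted, the contraction yields a profitable bias, and no BBE outcome gives the profile positive probability. No algorithm tells the two cases apart.

Proposition 2 concerns strong BBE, which HW show to be equivalent to a notion of evolutionary stability. We construct one game and a computable sequence of profiles in it. For large $N$, the $N$-th profile is a strong BBE outcome exactly when a fixed machine runs forever on input $N$. The supporting belief records the entire computation.

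**Additional Results.** Proposition 3 treats non-monotone strong BBE. Proposition 4 characterizes weak BBE outcomes. HW's two necessary conditions become sufficient once a third is added. If a player's action is the unique best reply to some belief, the opponent must be able to reach a punishment through a chain of adjacent best replies, each of which hurts that action.

The games in Propositions 1–3 have payoff ties, and we make no undecidability claim about generic games. As in HW's definitions, a deviator may adopt any continuous belief. Proposition 1 uses this freedom, whereas Proposition 2 also holds if deviations must be monotone.

**Structure.** Section 2 reviews related work and Section 3 recalls the model. Section 4 studies monotone beliefs. Section 5 contains the main results, Section 6 treats the other two notions, and Section 7 concludes. The two longer proofs are in the Appendix.

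## 2 Related Literature and Contributions

The closest work is HW. They show that Nash equilibria are BBE outcomes (their Proposition 1), and that weak BBE outcomes are undominated and yield at least the undominated minmax payoff (their Proposition 3). These two conditions characterize monotone weak BBE outcomes when each player has a best reply that uses all his undominated actions (their Proposition 8). We know of no earlier characterization or undecidability result for any of the five notions in general finite games. HW's concept belongs to the indirect evolutionary approach; see Dekel, Ely and Yilankaya (2007).

Familiar solution concepts for finite games can be hard to check. Examples are perfect equilibrium (Hansen, Miltersen and Sørensen, 2010) and evolutionarily stable strategies (Conitzer, 2019). However, they are defined by first-order statements about real numbers, so they are semialgebraic and decidable (Tarski, 1951; see Blume and Zame, 1994). Undecidability is known for games with infinitely many actions (Prasad, 1991), for infinite-horizon stochastic games (Ummels and Wojtczak, 2011), and for learning dynamics in finite games (Andrade, Frongillo and Piliouras, 2023; Hirota, 2026). Here it arises for a static concept in a bimatrix game that is played once.

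We borrow three ideas. First, questions about extending continuous maps can be undecidable (Čadek et al., 2014); Franek and Krčál (2015) use this to study robust solutions of equations. We need only the classical case of loops, due to Novikov (1955) and Boone (1959). Second, we use Minsky's (1967) counter machines and his coding of two counters by powers of 2 and 3. The functions in Lemma 3 play the role of inductive invariants in program verification; see Monniaux (2026) for an undecidability result about polyhedral invariants. Third, HW's monotonicity is a gross substitutes condition. Part 3 of Lemma 1 is a case of the inverse isotonicity theorem of Galichon, Samuelson and Vernet (2022, Theorem 1), which builds on Berry, Gandhi and Haile (2013).

## 3 Model

### 3.1 Underlying Game

Player 1 (he) chooses a row from a finite set $A_1$, and player 2 (she) chooses a column from a finite set $A_2$. Mixed strategies are $x\in\Delta(A_1)$ and $y\in\Delta(A_2)$, and the payoffs $\pi_1,\pi_2$ are bilinear. We identify actions with vertices of the simplex and write $x(B)=\sum_{a\in B}x_a$.

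The set of best replies to a strategy $p$ is $BR(p)$. It is a face of the simplex. A strategy is *undominated* if it is a best reply to some strategy. Player 1's *undominated minmax payoff* $M_1^U$ is the minimum of $\max_x\pi_1(x,y)$ over undominated $y$, and $M_2^U$ is defined likewise.

### 3.2 Biased Beliefs and Biased Games

A *biased belief* about an opponent with action set $A$ is a continuous map $\psi:\Delta(A)\to\Delta(A)$. It is *blind* if it is constant and *undistorted* if it is the identity. It is *monotone* if
$$\psi((1-\alpha)x+\alpha a)_{a'}\le\psi(x)_{a'}$$
for all $x$, all $\alpha\in[0,1]$, and all actions $a\ne a'$.

A profile $(x,y)$ is an *equilibrium of the biased game* $(\psi_1,\psi_2)$ if $x\in BR(\psi_1(y))$ and $y\in BR(\psi_2(x))$.

We often specify a continuous map into a simplex only on a closed subset of its domain. It then extends continuously, by Tietze's theorem followed by projection onto the simplex.

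### 3.3 BBE and Its Variants

Let $(x^*,y^*)$ be an equilibrium of the biased game $(\psi_1,\psi_2)$. A *deviation* of player 1 replaces $\psi_1$ with an arbitrary biased belief $\psi_1'$. An equilibrium $(x,y)$ of $(\psi_1',\psi_2)$ is *unprofitable* if $\pi_1(x,y)\le\pi_1(x^*,y^*)$. It is *implausible* if $\psi_2(x)=\psi_2(x^*)$, $y\neq y^*$, and $(x,y^*)$ is also an equilibrium of $(\psi_1',\psi_2)$. Otherwise it is *plausible*. Deviations of player 2 are treated symmetrically.

**Definition 1 (HW).** The beliefs and the profile form:

1. a *weak BBE* if every deviation has an unprofitable equilibrium;
2. a *non-monotone strong BBE* if all equilibria of every deviation are unprofitable;
3. a *monotone weak BBE* (resp., a *strong BBE*) if item 1 (resp., item 2) holds and $\psi_1,\psi_2$ are monotone;
4. a *BBE* if $\psi_1,\psi_2$ are monotone and every deviation has a plausible unprofitable equilibrium.

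In each case $(x^*,y^*)$ is called an *outcome* of that notion.

## 4 Monotone Biased Beliefs

Extend a biased belief to nonzero vectors $x\in\mathbb R_+^A$ by setting $\psi(x)=\psi(x/x(A))$. Then $\psi$ is monotone if and only if each $\psi(x)_a$ is nonincreasing in every coordinate other than $x_a$.

This has a strong consequence: the perceived probability of an unplayed action cannot depend on what is played instead. We record this and two further properties, writing $\wedge$ for the coordinatewise minimum.

**Lemma 1.** *Let $\psi$ be a monotone biased belief, and let $m_a=\min_x\psi(x)_a$.*

1. *If $x_a=0$, then $\psi(x)_a=m_a$.*
2. *Let $\emptyset\ne B\subseteq A$. If $p\in\Delta(A)$ satisfies $p\ge m$ and $p_a=m_a$ for $a\notin B$, then $p=\psi(x)$ for some $x\in\Delta(B)$.*
3. *If $x_o=x'_o=1$ for some action $o$, and $\psi(x)_a\le\psi(x')_a$ for all $a\neq o$, then $\psi(x\wedge x')=\psi(x)$.*

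*Proof.* (1) For any $x'$ and $t>0$, monotonicity gives $\psi(x')_a\ge\psi(x'+tx)_a$. The right side tends to $\psi(x)_a$ as $t\to\infty$.

(2) For $a\in B$, let $C_a=\{x\in\Delta(B):\psi(x)_a\ge p_a\}$. By part 1, $\psi(x)\le p$ off the support of $x$. Hence each $x\in\Delta(B)$ lies in $C_a$ for some $a$ in its support. By the Knaster–Kuratowski–Mazurkiewicz lemma, the closed sets $C_a$ have a common point $x$. There $\psi(x)\ge p$, and both vectors sum to one.

(3) Let $a\ne o$. The vector $x\wedge x'$ agrees at $a$ with one of $x,x'$ and is weakly smaller elsewhere. Thus
$$\psi(x\wedge x')_a\ge\min\{\psi(x)_a,\psi(x')_a\}=\psi(x)_a.$$
It agrees with $x$ at $o$, so also $\psi(x\wedge x')_o\ge\psi(x)_o$. Again both vectors sum to one. ∎

## 5 Main Results

### 5.1 Preliminary Result: Contractible Loops

Let $T$ be a finite simplicial complex on a vertex set $V$, viewed as a union of faces of $\Delta(V)$. A *loop* is a sequence $\gamma=(v_k)_{k\in K}$, where $K=\mathbb Z/L\mathbb Z$ and $L\ge3$, such that each $\{v_k,v_{k+1}\}$ is an edge of $T$.

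By the Novikov–Boone theorem, some finitely presented group has an unsolvable word problem. Triangulating its presentation complex gives a complex $T$ for which no algorithm decides whether a given loop is contractible. We fix this $T$. Its contractible loops are recursively enumerable, so its noncontractible loops are not.

Given $\gamma$, the *constraints* are the following pairs $(\sigma,\tau)$ with $\sigma\subseteq V$ and $\tau\subseteq K$:

- $(\sigma,K)$, for each nonempty $\sigma$ that is not a face of $T$;
- $(\{v\},\{k,k+1\})$, for $v\notin\{v_k,v_{k+1}\}$;
- $(\{v\},\{k\})$, for $v\ne v_k$.

**Lemma 2.** *The following are equivalent.*

1. *The loop $\gamma$ is contractible in $T$.*
2. *Some continuous $g:\Delta(K)\to\Delta(V)$ satisfies $\sigma\not\subseteq\operatorname{supp}g(y)$ for every constraint $(\sigma,\tau)$ and every $y\in\Delta(\tau)$.*
3. *Some continuous $h:\Delta(K)\to\mathbb R^V$ satisfies $\sigma\not\subseteq\arg\max_v h_v(y)$ for every constraint $(\sigma,\tau)$ and every $y\in\Delta(\tau)$.*

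*Proof.* The edges $[k,k+1]$ form a circle in $\Delta(K)$, and $\gamma$ defines a piecewise linear map from this circle to $T$. Condition 2 says that $g$ maps $\Delta(K)$ into $T$, each $k$ to $v_k$, and each $[k,k+1]$ into $[v_k,v_{k+1}]$.

If $\gamma$ is contractible, its map extends to $\Delta(K)$ by the homotopy extension property of simplicial pairs. This gives 2. Conversely, a map as in 2 restricts on the circle to a loop homotopic to $\gamma$. Since $\Delta(K)$ is contractible, this gives 1.

Condition 2 implies 3 with $h=g$. Assume 3. By compactness there is $\epsilon>0$ such that $\min_{v\in\sigma}h_v(y)\le\max_vh_v(y)-\epsilon$ for all constraints $(\sigma,\tau)$ and all $y\in\Delta(\tau)$. Taking $g_v(y)$ proportional to $(h_v(y)-\max_{v'}h_{v'}(y)+\epsilon)^+$ gives 2. ∎

### 5.2 BBE Outcomes

Our first main result turns a loop into a game in which a profitable bias amounts to a contraction of the loop. Formally:

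**Proposition 1.** *From a loop $\gamma$ one can compute a game with payoffs in $\{-1,0,1\}$ and a pure profile $(a^*,b^*)$ with the following properties.*

1. *If $\gamma$ is not contractible, then $(a^*,b^*)$ is the outcome of a BBE in which player 1's belief is blind and player 2's belief is undistorted.*
2. *If $\gamma$ is contractible, then every monotone weak BBE outcome, and hence every BBE outcome, gives $(a^*,b^*)$ probability zero.*

*Proof.* The rows are $a^*$ and the pairs $(v,\beta)$, where $\beta=(\sigma,\tau)$ is a constraint and $v\in\sigma$. The rows with a given $\beta$ form its *block*. Every $v\in V$ occurs in some row, because $v\neq v_k$ for some $k$.

There are four kinds of columns:

- the column $b^*$;
- a *mild* column $(r,r')$ for each ordered pair of rows in the same block, with $r=r'$ allowed;
- a *harsh* column $k$ for each $k\in K$;
- a *control* column $c_w$ for each $w\in V$.

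Let $B_k$ be the union of the blocks $(\sigma,\tau)$ with $k\in\tau$. The payoffs are as follows.

| Column | $\pi_1$ in row $(v,\beta)$ | $\pi_1$ in row $a^*$ | $\pi_2$ against $x$ |
|---|---|---|---|
| $b^*$ | $1$ | $0$ | $x_{a^*}-1$ |
| mild $(r,r')$ | $1$ | $1$ | $x_r-x_{r'}$ |
| harsh $k$ | $0$ | $0$ | $x(B_k)-1$ |
| control $c_w$ | $1$ if $v=w$, else $0$ | $0$ | $-1$ |

A column $(r,r)$ always gives player 2 zero, so control columns are never best replies. A row $(v,\beta)$ is a best reply to a belief exactly when $c_v$ has maximal probability among the control columns.

**Part 1.** Let $\psi_1$ be blind at a mild column, and let $\psi_2$ be undistorted. Both are monotone, and $(a^*,b^*)$ is an equilibrium of the biased game with payoffs $(0,0)$.

If player 2 deviates to $\psi_2'$, take $y\in BR(\psi_2'(a^*))$. The equilibrium $(a^*,y)$ is plausible, because player 1 keeps his strategy. It is unprofitable, because no column gives her more than zero against $a^*$.

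If player 1 deviates to $\psi_1'$, put $h_v(y)=\psi_1'(y)_{c_v}$ for $y\in\Delta(K)$. By Lemma 2 there are a constraint $(\sigma,\tau)$ and $y\in\Delta(\tau)$ such that $\sigma\subseteq\arg\max_vh_v(y)$. Let $x$ be uniform on the block of this constraint. Then $x\in BR(\psi_1'(y))$. Against $x$, every column gives player 2 at most zero, and the columns in $\tau$ give zero. So $(x,y)$ is an equilibrium in which player 1 earns zero. It is plausible because $\psi_2(x)=x\ne a^*$.

**Part 2.** Consider a monotone weak BBE with beliefs $(\psi_1,\psi_2)$ and an outcome $(x^*,y^*)$ such that $y^*_{b^*}>0$. Column $b^*$ is a best reply only to $a^*$, so $\psi_2(x^*)=a^*$. Lemma 1(1) then gives
$$x_r=0\ \Longrightarrow\ \psi_2(x)_r=0\qquad\text{for every row } r\neq a^*.\tag{1}$$

Take $g$ as in Lemma 2 and fix $\delta\in(0,1)$. When $y(K)\ge\delta$, let $\bar y\in\Delta(K)$ be $y$ conditioned on $K$, and put $\bar g(y)=g(\bar y)$. Extend $\bar g$ to a continuous map $\Delta(A_2)\to\Delta(V)$. Let player 1 deviate to
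$$\psi_1'(y)=\sum_v\bar g_v(y)\,c_v.$$
In any equilibrium $(x,y)$ of the new biased game, $x$ uses only rows $(v,\beta)$ with $\bar g_v(y)>0$.

Suppose that $y(K)\ge\delta$, and let $p=\psi_2(x)$. Each $k\in\operatorname{supp}\bar y$ is a best reply to $p$. Hence $p(B_k)=1$, and player 2's maximal payoff against $p$ is zero. The mild columns then force $p$ to be constant on each block. Choose a block $(\sigma,\tau)$ on which $p$ is positive. The equalities $p(B_k)=1$ give $\bar y\in\Delta(\tau)$. By (1), $x$ uses every row of this block, so $\sigma\subseteq\operatorname{supp}g(\bar y)$. This contradicts the choice of $g$.

Thus player 1 earns $1-y(K)>1-\delta$ in every equilibrium after the deviation. Since $\delta$ is arbitrary, $\pi_1(x^*,y^*)=1$. As $\pi_1(a^*,b^*)=0$, it follows that $x^*_{a^*}=0$. ∎

**Corollary 1.** *No algorithm decides whether a given pure profile of a game with payoffs in $\{-1,0,1\}$ is a BBE outcome. The positive instances are not even recursively enumerable. The same holds for monotone weak BBE.*

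**Remark 1.** Approximation does not help, since the largest probability of $(a^*,b^*)$ among BBE outcomes is either one or zero. Nor does it help to be told the supporting beliefs, since Part 1 specifies them in advance.

### 5.3 Strong BBE Outcomes

Our second main result shows that for strong BBE the game need not vary with the instance. Formally:

**Proposition 2.** *There is a finite game with integer payoffs for which no algorithm decides whether a given rational strategy profile is a strong BBE outcome. The set of strong BBE outcomes of this game is not semialgebraic. Both statements remain true if deviations are restricted to monotone beliefs.*

*Sketch of proof (formal proof in Appendix A.1).* We give player 1 a blind belief under which he is indifferent among all rows. Deterring this deviation imposes finitely many tests on player 2's belief. Each test says that if the perceived strategy lies in a given polytope, then the real strategy satisfies a given linear inequality.

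By Lemma 1, suitable tests force a monotone belief to act separately on disjoint triples of rows. The distortion of each triple is then a function of one variable. Further tests impose linear inequalities on these functions, which carry a positive value along the run of a counter machine and forbid it at the halting state. The equilibrium profile places a positive value at the initial configuration. A supporting belief therefore exists exactly when the run is infinite. ∎

By HW's Proposition 10, strong BBE coincides with their adaptation of the stability notion of Dekel, Ely and Yilankaya (2007). So in this one game, no algorithm recognizes the behavior that is evolutionarily stable in that sense.

## 6 Additional Results

### 6.1 Non-Monotone Strong BBE

For a class of interval games, HW's Proposition 9 shows that dropping monotonicity from strong BBE leads to a folk theorem. In finite games the problem stays undecidable. This time it is the supporting belief that must contract the loop.

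**Proposition 3.** *No algorithm decides whether a given pure Nash equilibrium of a finite game with rational payoffs is a non-monotone strong BBE outcome.*

*Proof.* Given $\gamma$, let $\theta=1-1/(2L)$. The rows are the elements of $K$ and of $V$. The columns are the elements of $V$ and the constraints. The payoffs are
$$\pi_1(x,v)=0,\qquad\pi_2(x,v)=x_v,$$
$$\pi_1(x,(\sigma,\tau))=x(\tau)-\theta,\qquad\pi_2(x,(\sigma,\tau))=x(\sigma)/|\sigma|.$$
Column $(\sigma,\tau)$ is a best reply to $p$ exactly when $\sigma\subseteq\arg\max_{v\in V}p_v$. The profile $(v_0,v_0)$ is a Nash equilibrium with payoffs $(0,1)$. We show that it is an outcome if and only if $\gamma$ is contractible.

Suppose that it is supported by $(\psi_1,\psi_2)$. The blind belief $v_0$ makes player 1 indifferent among all rows. Hence $(\sigma,\tau)$ cannot be a best reply to $\psi_2(x)$ when $x\in\Delta(\tau)$, since he would then earn $1-\theta>0$. So $h_v(x)=\psi_2(x)_v$ satisfies condition 3 of Lemma 2.

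Conversely, take $g$ as in Lemma 2. When $x(K)\ge\theta$, let $\hat x\in\Delta(K)$ be proportional to the nonzero vector $((x_k-\frac1{2L})^+)_{k\in K}$, and put $\psi_2(x)=g(\hat x)$. Put $\psi_2(v_0)=v_0$, extend continuously, and let $\psi_1$ be undistorted. If $x(\tau)>\theta$, then $\hat x\in\Delta(\tau)$, so $(\sigma,\tau)$ is not a best reply to $\psi_2(x)$. Thus player 1 earns at most zero after any deviation. Player 2 already earns her highest payoff. ∎

### 6.2 Folk Theorem Result: Weak BBE in All Finite Games

Call a strategy *exposed* if it is the unique best reply to some strategy of the opponent. An exposed strategy is pure. We state the next definition for player 1; the one for player 2 is symmetric.

**Definition 2.** Let $a\in A_1$, $y^*\in\Delta(A_2)$, and $u=\pi_1(a,y^*)$. A *punishment ladder* against player 1 at $(a,y^*)$ is a sequence $y^*=y^0,y^1,\dots,y^J$ of strategies of player 2, with $J\ge1$, such that:

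1. any two consecutive terms are best replies to a common strategy;
2. for $0<l<J$, the strategy $y^l$ is pure and $\pi_1(a,y^l)<u$;
3. $\max_x\pi_1(x,y^J)\le u$.

Our last result shows that ladders are all that must be added to HW's necessary conditions. Formally:

**Proposition 4.** *A profile $s^*$ of a finite two-player game is a weak BBE outcome if and only if, for each player $i$:*

- *(I) $s_i^*$ is undominated;*
- *(II) $\pi_i(s^*)\ge M_i^U$;*
- *(III) if $s_i^*$ is exposed, there is a punishment ladder against $i$ at $s^*$.*

The proof is in Appendix A.2. The intuition is that a continuous belief moves the opponent from her equilibrium strategy to a punishment only through adjacent best replies. If every such route passes through a strategy that rewards an exposed action, the deviator can stop her there.

A shortest ladder repeats no intermediate action, so its length is bounded by the size of the game. Conditions (I)–(III) are therefore first-order statements about the payoffs and the profile, and Tarski's theorem gives the following.

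**Corollary 2.** *The weak BBE outcomes of a finite two-player game form a semialgebraic set. Membership is decidable from rational payoffs and a rational profile.*

If each player has a best reply that uses all his undominated actions, then (I) and (II) yield ladders with $J=1$, in agreement with HW's Proposition 8. In other games (III) can fail.

**Example 1.** Consider the following game.

| | $l$ | $m$ | $r$ |
|---|---|---|---|
| $a$ | 2, 3 | 3, 2 | 1, 0 |
| $a'$ | 3, 0 | 4, 2 | 0, 3 |

The profile $(a,l)$ satisfies (I) and (II), since $M_1^U=1$ and player 2 earns her highest payoff. Row $a$ is the unique best reply to $r$. Columns $l$ and $r$ are never best replies together, so the term $y^1$ of a ladder must be a mixture of $l$ and $m$. Against such a mixture, row $a$ earns at least 2 and row $a'$ earns at least 3. Hence there is no ladder, and $(a,l)$ is not a weak BBE outcome.

## 7 Conclusion

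With two actions, a monotone biased belief is an increasing function of one variable. With many actions, biased beliefs can contract loops and record computations. As a result, weak BBE is the only one of HW's five notions whose outcomes have an effective description in all finite games. Adding either monotonicity or the strong requirement on deviations destroys decidability.

An effective characterization of BBE outcomes must therefore restrict the games or the beliefs. We leave open whether the problem is decidable for generic payoffs, and whether Corollary 1 survives when deviators must also hold monotone beliefs.

## Appendix A: Proofs

### A.1 Proof of Proposition 2

A *two-counter machine* has finitely many states, including an initial state $q_0$ and a halting state $q_{\mathrm{halt}}$. Each nonhalting state carries one instruction of one of two kinds. The first kind increments a counter and moves to a specified state. The second moves to one specified state if a counter is zero, and otherwise decrements it and moves to another.

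By Minsky (1967, Chapter 14), there is a machine for which it is undecidable whether the run from $q_0$ with counters $(N,0)$ halts. Fix such a machine.

#### Step 1: From the Machine to Functional Inequalities

A *system* is a finite list of pairs $(D,c)$, where $D\subseteq[0,1]^n$ is a rational polytope and $c\in\mathbb Q^n$. Functions $u_1,\dots,u_n:[0,1]\to\mathbb R$ *solve* the system if
$$\sum_ic_iu_i(s_i)\le0\qquad\text{for every listed }(D,c)\text{ and every }s\in D.$$
Put $\epsilon_N=4^{-N}/432$.

**Lemma 3.** *There is a system, with $n\ge2$, such that for every $N$:*

1. *if the machine halts on $N$, every solution has $u_1(2^{-N})\le0$;*
2. *otherwise, there is a solution consisting of $\frac14$-Lipschitz functions into $[0,\frac14]$ with $u_1(2^{-N})=\epsilon_N$.*

*Proof.* Encode counters $(\alpha,\beta)$ by $s=2^{-\alpha}3^{-\beta}$. Let $\Sigma_6$ be the set of all such numbers, and let $\Sigma_2=\{2^{-\alpha}\}_{\alpha\ge0}$ and $\Sigma_3=\{3^{-\beta}\}_{\beta\ge0}$.

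The instructions become finitely many *transitions* $(q,q',\rho,e)$. A transition leads from $(q,s)$ to $(q',\rho s)$, and it applies exactly when $\rho s\in\Sigma_e$. Increments have $\rho\in\{\frac12,\frac13\}$ and $e=6$. Decrements have $\rho\in\{2,3\}$ and $e=6$. The branch taken when $\alpha=0$ has $\rho=1$ and $e=3$. The branch taken when $\beta=0$ has $\rho=1$ and $e=2$.

Take an unknown function $h_q$ for each state $q$, and three more unknown functions $k_2,k_3,k_6$. Impose the following inequalities whenever all arguments lie in $[0,1]$:
$$k_e(1)\le0,\qquad k_e(s/d)\le k_e(s)\quad\text{for each prime } d\text{ dividing }e;\tag{2}$$
$$\tfrac19h_q(s)\le h_{q'}(\rho s)+k_e(\rho s)\quad\text{for each transition }(q,q',\rho,e);\tag{3}$$
$$h_{q_{\mathrm{halt}}}(s)\le0.\tag{4}$$
No function occurs more than twice in one inequality. We thus obtain a system by listing each function twice among the $u_i$ and requiring the two copies to agree. Let $u_1$ be a copy of $h_{q_0}$.

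Let $(q_t,s_t)$ be the run on input $N$, so that $s_0=2^{-N}$.

**Part 1.** By (2), $k_e\le0$ on $\Sigma_e$. So (3) gives $h_{q_t}(s_t)\le9h_{q_{t+1}}(s_{t+1})$. If the run halts, (4) yields $h_{q_0}(s_0)\le0$.

**Part 2.** Put $\omega(s)=s^2/108$, and define
$$k_e(s)=\operatorname{dist}(s,\Sigma_e),\qquad h_q(s)=\sup_{t:\,q_t=q}\big(\omega(s_t)-|s-s_t|\big)^+,$$
where an empty supremum is zero. These functions are 1-Lipschitz, take values in $[0,1]$, and satisfy (2) and (4).

For $\rho\in\{\frac13,\frac12,1,2,3\}$ we have
$$|\rho s_t-s'|\ge6\,\omega(s_t)\qquad\text{for all }s'\in\Sigma_6\setminus\{\rho s_t\}.\tag{5}$$
To see this, write $s_t=1/M$ and $s'=1/M'$ with integers $M,M'$. If $M'\le6M$, the distance is at least $1/(3MM')\ge1/(18M^2)$. If $M'>6M$, it is at least $1/(3M)-1/(6M)=1/(6M)$.

To verify (3), it suffices to show that its right side is at least $\omega(s_t)/9$ whenever $q_t=q$ and $\delta:=|s-s_t|<\omega(s_t)$. By (5), every point of $\Sigma_6$ other than $\rho s_t$ is at distance at least $3\omega(s_t)$ from $\rho s$. There are two cases.

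- If $\rho s_t\notin\Sigma_e$, then $k_e(\rho s)\ge3\omega(s_t)$.
- If $\rho s_t\in\Sigma_e$, then $(q',\rho s_t)$ is the next configuration of the run. Hence $h_{q'}(\rho s)\ge\omega(\rho s_t)-\rho\delta$, while $k_e(\rho s)=\rho\delta$. The sum is at least $\omega(\rho s_t)\ge\omega(s_t)/9$.

Finally, (5) with $\rho=1$ gives $h_{q_0}(s_0)=\omega(s_0)$. Divide all the functions by 4. ∎

#### Step 2: From Functional Inequalities to Monotone Beliefs

Let $A$ consist of two actions $o$ and $\bot$ together with the actions $i1,i2,i3$ for $i=1,\dots,n$. Write $p_{[i]}=(p_{i1},p_{i2},p_{i3})$. Put
$$\kappa=\frac1{12n},\qquad w(s)=\kappa\,(1+s,\ 1+s,\ 3-2s).$$
Define the polytopes
$$Q_i=\{p\in\Delta(A):\ p_o\ge\tfrac12,\ p_{[i]}=w(s)\text{ for some }s\in[0,1]\},$$
$$Q(D)=\{p\in\Delta(A):\ p_o\ge\tfrac12,\text{ and some }s\in D\text{ has }p_{[i]}=w(s_i)\text{ for all }i\},$$
and the ratios
$$U_i(x)=\frac{x_{i1}-x_{i2}}{2\kappa x_o},\qquad V_i(x)=\frac{3\kappa x_o-x_{i3}}{2\kappa x_o}.$$

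A *test* is a pair $(P,\ell)$ of a rational polytope $P\subseteq\Delta(A)$ and a rational linear function $\ell$. A belief $\psi$ *passes* it at $x\in\Delta(A)$ if $\psi(x)\in P$ implies $\ell(x)\le0$. We use the following tests. Denominators are cleared, and an equality counts as two tests.

- **(T1)** For each $a\in A$: if $\psi(x)_a\ge\kappa$, then $x_a\ge\kappa/6$.
- **(T2)** For each $i$: if $\psi(x)\in Q_i$, then $x_{i1}+x_{i2}+x_{i3}=5\kappa x_o$.
- **(T3)** For each $(D,c)$ in the system of Lemma 3: if $\psi(x)\in Q(D)$, then $\sum_ic_iU_i(x)\le0$.
- **(T4)** For each of the maps $\theta(s)=s$, $\theta(s)=s/2$ and $\theta(s)=(1+s)/2$: if $\psi(x)\in Q(\{s\in[0,1]^n:s_2=\theta(s_1)\})$, then $V_2(x)=\theta(V_1(x))$.

Let $x^N\in\Delta(A)$ be the normalization of the vector with
$$x_o=1,\qquad x_{[1]}=w(2^{-N})+\kappa(\epsilon_N,-\epsilon_N,0),$$
and zeros elsewhere. Let $p^N\in Q_1$ have $p_o=1-5\kappa$, $p_{[1]}=w(2^{-N})$, and zeros elsewhere.

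**Lemma 4.**

1. *If the machine does not halt on $N$, then some monotone belief $\psi$ passes all the tests at every $x$ and satisfies $\psi(x^N)=p^N$.*
2. *If some monotone belief $\psi$ passes all the tests at every $x$ with $x_\bot=0$ and satisfies $\psi(x^N)\in Q_1$, then the machine does not halt on $N$.*

*Proof.* **Part 1.** Take the solution in Lemma 3(2). For $s\in[0,1]$ put
$$g_{i1}(\kappa(1+s))=\kappa(1+s+u_i(s)),\qquad g_{i2}(\kappa(1+s))=\kappa(1+s-u_i(s)).$$
Extend these functions to $\mathbb R_+$ by keeping $g(z)/z$ constant on $(0,\kappa]$ and on $[2\kappa,\infty)$. Let $g_{i3}$ and $g_\bot$ be the identity. Each $g_a$ is an increasing homeomorphism of $\mathbb R_+$, and $z/2\le g_a^{-1}(z)\le2z$.

For nonzero $x\in\mathbb R^A_+$, let $X=\sum_{a\ne o}x_a$. If $X>0$, let $t_1(x)\in[X/2,2X]$ be the unique solution $t$ of
$$\sum_{a\ne o}g_a^{-1}(x_a/t)=1.$$
If $X=0$, let $t_1(x)=0$. The function $t(x)=\max\{x_o,t_1(x)\}$ is positive, continuous, nondecreasing, and homogeneous of degree one. Define
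$$\psi(x)_a=g_a^{-1}\big(x_a/t(x)\big)\quad(a\ne o),\qquad\psi(x)_o=1-\sum_{a\ne o}\psi(x)_a.$$

For $a\ne o$, the coordinate $\psi(x)_a$ is nonincreasing in the other coordinates of $x$. So is $\psi(x)_o$, since it equals $\big(1-\sum_{a\ne o}g_a^{-1}(x_a/x_o)\big)^+$ if $x_o>0$ and zero if $x_o=0$. Thus $\psi$ is a monotone biased belief. Direct substitution gives $\psi(x^N)=p^N$.

On $\Delta(A)$ we have $t(x)\ge\max\{x_o,(1-x_o)/2\}\ge\frac13$. Hence $\psi(x)_a\le6x_a$ for $a\ne o$. If $\psi(x)_o>0$, then $x_o=t(x)\ge\frac13$. This proves (T1).

If $\psi(x)_o>0$, we also have $x_a/x_o=g_a(\psi(x)_a)$ for $a\ne o$. If moreover $\psi(x)_{[i]}=w(s)$, then
$$x_{[i]}/x_o=w(s)+\kappa\,(u_i(s),-u_i(s),0).$$
These coordinates sum to $5\kappa$, and $U_i(x)=u_i(s)$ and $V_i(x)=s$. This proves (T2)–(T4).

**Part 2.** Throughout this part, the arguments of $\psi$ have $x_\bot=0$. Applying (T1) at a strategy with $x_a=0$ shows that $m_a<\kappa$ for every $a$, with $m$ as in Lemma 1. By Lemma 1(1), $\psi(x)_o\ge\frac12$ therefore implies $x_o>0$. We rescale such strategies so that $x_o=1$.

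Fix $i$ and $s\in[0,1]$. Define $p^\circ$ by $p^\circ_{[i]}=w(s)$ and $p^\circ_a=m_a$ for all other $a\ne o$, with the remaining mass on $o$. Then $p^\circ_o\ge1-(5n+1)\kappa\ge\frac12$ and $p^\circ\ge m$. By Lemma 1(2), $p^\circ=\psi(x^\circ)$ for some $x^\circ$ with $x^\circ_\bot=0$.

Now let $x$ be any strategy with $\psi(x)_o\ge\frac12$ and $\psi(x)_{[i]}=w(s)$. Then $\psi(x)_a\ge p^\circ_a$ for all $a\ne o$, so Lemma 1(3) gives $\psi(x\wedge x^\circ)=p^\circ$. By (T2), the $i$-th triples of $x$, $x^\circ$ and $x\wedge x^\circ$ all sum to $5\kappa$. This forces $x_{[i]}=x^\circ_{[i]}$. Hence $U_i(x)$ and $V_i(x)$ depend only on $s$. Denote them by $u_i(s)$ and $v_i(s)$. Since $0\le x_{i3}\le5\kappa$, each $v_i$ is bounded.

For any $s\in[0,1]^n$, Lemma 1(2) likewise provides $x$ with $\psi(x)_o\ge\frac12$ and $\psi(x)_{[i]}=w(s_i)$ for all $i$. So (T3) shows that the $u_i$ solve the system. In the same way, (T4) shows that $v_2=v_1$ and that, for $s\in[0,1]$,
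$$v_1(s/2)=v_1(s)/2,\qquad v_1((1+s)/2)=(1+v_1(s))/2.$$
The finite number $\sup_s|v_1(s)-s|$ is therefore at most half of itself. Hence $v_1(s)=s$ for all $s$.

Finally, $\psi(x^N)\in Q_1$, so $\psi(x^N)_{[1]}=w(s)$ for some $s$. Then $s=v_1(s)=V_1(x^N)=2^{-N}$, and $u_1(2^{-N})=U_1(x^N)=\epsilon_N>0$. By Lemma 3(1), the machine does not halt on $N$. ∎

#### Step 3: From Tests to a Game

List the tests as $(P_r,\ell_r)$. Choose finite sets $F_r$ of rational linear functions such that
$$P_r=\{p\in\Delta(A):f(p)\le0\text{ for all }f\in F_r\},$$
and let $F=\bigcup_rF_r$. Each $f(p^N)$ is an affine function of $2^{-N}$. So there is $N_0$ such that the set $E^*=\{f\in F:f(p^N)>0\}$ is the same for all $N\ge N_0$. Choose an integer $C$ that exceeds $\sum_{f\in F}|f(\bot)|$ and every $|\ell_r(a)|$.

The rows are the elements of $A$. The columns are:

- a *neutral* column $E$ for each $E\subseteq F$;
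- a *test* column $(r,E)$ for each $r$ and each $E\subseteq F\setminus F_r$;
- one further column $d$.

Against $x$, the columns $E$ and $(r,E)$ give player 2
$$\sum_{f\in E}f(x)-\sum_{f\in E^*}f(x)-Cx_\bot,$$
and column $d$ gives her $-1-Cx_\bot$.

In a row $a\ne\bot$, player 1 gets $\ell_r(a)$ against $(r,E)$ and zero against the neutral columns and $d$. In row $\bot$, he gets $-2C$ against the neutral column $E^*$, $2C$ against $d$, and $-C$ against every other column. Multiplying by a common denominator makes all payoffs integers. The game does not depend on $N$.

Column $d$ is strictly dominated by $E^*$. The pure best replies to $p$ are the columns whose set $E$ satisfies
$$\{f:f(p)>0\}\subseteq E\subseteq\{f:f(p)\ge0\}.$$
This has two consequences.

- **(a)** Some column $(r,E)$ is a best reply to $p$ if and only if $p\in P_r$.
- **(b)** The neutral column $E^*$ is a best reply to $p^N$ for $N\ge N_0$, and it is a best reply only to points of $Q_1$. Indeed, $Q_1$ is some $P_r$, and $p^N\in Q_1$ gives $E^*\cap F_r=\emptyset$.

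Let $N\ge N_0$. The profile $(x^N,E^*)$ yields payoffs $(0,0)$. We claim that it is a strong BBE outcome if and only if the machine does not halt on $N$.

Suppose that the machine does not halt. Let $\psi_2$ be the belief in Lemma 4(1), and let $\psi_1(y)=\frac12y+\frac12d$. Both are monotone. All rows earn zero against $\psi_1(E^*)$, so by (b) the profile is an equilibrium of the biased game.

Consider any equilibrium $(x,y)$ after a deviation of player 1. Neutral columns give him at most zero. If $y$ uses a column $(r,E)$, then $\psi_2(x)\in P_r$ by (a), and that column gives him at most $\ell_r(x)\le0$. So he does not gain.

Consider any equilibrium $(x,y)$ after a deviation of player 2. She does not use $d$. If $y=E^*$, she earns $-Cx_\bot\le0$. Otherwise, row $\bot$ earns $\frac C2(1-y_{E^*})$ against $\psi_1(y)$, which is strictly more than any other row earns. Then $x=\bot$, and she earns at most zero by the choice of $C$. So we have a strong BBE.

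Conversely, suppose that $(\psi_1,\psi_2)$ supports $(x^N,E^*)$ as a strong BBE. By (b), $\psi_2(x^N)\in Q_1$. Let player 1 deviate to the blind belief $\frac12E^*+\frac12d$, under which every strategy is a best reply. If $x_\bot=0$ and $\psi_2(x)\in P_r$, then by (a) some $(x,(r,E))$ is an equilibrium, and it gives him $\ell_r(x)$. Hence $\ell_r(x)\le0$. By Lemma 4(2), the machine does not halt on $N$. This proves the claim, and with it undecidability.

The converse uses only a blind deviation, so the claim also holds when deviations must be monotone.

Finally, $x^N=\xi(2^{-N})$ for a fixed vector $\xi$ of rational functions. If the set of outcomes were semialgebraic, the set of $s\in(0,1]$ for which $(\xi(s),E^*)$ is an outcome would be a finite union of points and intervals. The machine would then halt on all large inputs or on no large input, contrary to its choice. ∎

### A.2 Proof of Proposition 4

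Write $s^*=(x^*,y^*)$, $u=\pi_1(s^*)$, and $\bar\pi(y)=\max_x\pi_1(x,y)$. A weak BBE asks two things of $\psi_2$: that $y^*\in BR(\psi_2(x^*))$, and that every deviation of player 1 have an unprofitable equilibrium. Neither involves $\psi_1$. So it suffices to treat $\psi_2$, and the argument for $\psi_1$ is symmetric.

**Sufficiency.** We prescribe $\psi_2$ at finitely many points and extend it continuously. Given a deviation $\psi_1'$, let $W(y)$ be the set of pure best replies to $\psi_1'(y)$.

*Case 1: $x^*$ is not exposed.* By (II) there are $p$ and $\hat y\in BR(p)$ with $\bar\pi(\hat y)\le u$. By (I) we can choose $\psi_2(x^*)$ so that $y^*$ is a best reply to it. Put $\psi_2(a')=p$ for every pure action $a'\neq x^*$. After any deviation, $W(\hat y)$ contains such an action $a'$, because $x^*$ is not exposed. Then $(a',\hat y)$ is an unprofitable equilibrium.

*Case 2: $x^*=a$ is exposed.* Take a ladder $y^0,\dots,y^J$, and choose $p^l$ with $y^{l-1},y^l\in BR(p^l)$. For $a'\ne a$ and $1\le l\le J$, put
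$$x^{a',l}=(1-t_l)a+t_la',$$
where $t_1,\dots,t_J\in(0,1)$ are distinct. By conditions 2 and 3 of Definition 2, we can take these numbers so small that each $x^{a',l}$ earns at most $u$ against each of $y^1,\dots,y^J$. Prescribe
$$\psi_2(a)=p^1,\qquad\psi_2(a')=p^J,\qquad\psi_2(x^{a',l})=p^l.$$
Then $y^*\in BR(\psi_2(a))$. Consider any deviation.

- If $a\in W(y^1)$, then $(a,y^1)$ is an unprofitable equilibrium.
- If $W(y^J)$ contains some $a'\ne a$, then $(a',y^J)$ is an unprofitable equilibrium.
- Otherwise, consider the polygonal path through $y^1,\dots,y^J$. The closed sets $\{y:a\in W(y)\}$ and $\{y:W(y)\ne\{a\}\}$ cover this path, and both meet it. By connectedness, some segment $[y^{l-1},y^l]$ with $l\ge2$ contains a point $y$ such that $W(y)$ includes both $a$ and some $a'\ne a$. Then $(x^{a',l},y)$ is an unprofitable equilibrium.

**Necessity.** Condition (I) is immediate. Condition (II) follows by deviating to the undistorted belief, as in HW's Proposition 3. Suppose that $\psi_2$ supports the outcome, that $x^*=a$ is exposed, and that there is no ladder. Then $|A_1|\ge2$, since otherwise $y^*,y^*$ would be a ladder. We construct a deviation that is profitable in every equilibrium.

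Call a column *reachable* if it ends a sequence $y^*,y^1,\dots,y^J$, with $J\ge1$, in which consecutive terms are best replies to a common strategy and every $y^l$ with $l\ge1$ is pure with $\pi_1(a,y^l)<u$. Let $Y_0$ be the union of the faces $BR(p)$ that contain $y^*$ or a reachable column. Let $Y_1$ be the union of the other faces $BR(p)$. Both sets are compact, and
$$\bar\pi>u\ \text{ on }Y_0,\qquad\pi_1(a,\cdot)\ge u\ \text{ on }Y_0\cap Y_1.\tag{6}$$
The first inequality holds because there is no ladder. If the second failed at $y$, some column in the support of $y$ would give row $a$ less than $u$. That column would be reachable, since $y\in Y_0$. It lies in every face that contains $y$, which contradicts $y\in Y_1$.

The face $BR(\psi_2(a))$ contains $y^*$, so it lies in $Y_0$. By continuity of $\psi_2$ and finiteness of $A_2$, there is $\eta\in(0,1)$ such that $BR(\psi_2(x))\subseteq Y_0$ whenever $x_a\ge1-\eta$. Since $a$ is exposed, there are $z\in\Delta(A_2)$ and constants $\mu,\Lambda$ such that
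$$0<\mu\le\pi_1(a,z)-\pi_1(a',z)\le\Lambda\qquad\text{for all }a'\ne a.$$
Put $\delta=\eta\mu/(\mu+\Lambda)$ and
$$Z=\{y\in Y_1:\ (1-\delta)\pi_1(a,y)+\delta\bar\pi(y)\le u\}.$$
By (6), the compact set $Z$ is disjoint from $Y_0$ and contains every undominated $y$ with $\bar\pi(y)\le u$. Choose a continuous $\lambda:\Delta(A_2)\to[0,1]$ that equals 1 on $Z$ and 0 on $Y_0$. Let player 1 deviate to
$$\psi_1'(y)=\lambda(y)z+(1-\lambda(y))y.$$

Let $(x,y)$ be any equilibrium after this deviation, and write $\lambda=\lambda(y)$. Note that $y\in Y_0\cup Y_1$.

If $\lambda=0$, then $y\notin Z$ and $x$ is a true best reply to $y$. So $\pi_1(x,y)=\bar\pi(y)>u$.

If $\lambda>0$, then $y\notin Y_0$, so $x_a<1-\eta$. Since $a$ is the unique best reply to $z$, this forces $\lambda<1$. Hence $y\in Y_1\setminus Z$. Let $a'\ne a$ be in the support of $x$. At the belief $\psi_1'(y)$, row $a'$ is at least as good as $a$, and at least as good as a true best reply to $y$. Therefore
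$$(1-\lambda)\big(\pi_1(a',y)-\pi_1(a,y)\big)\ge\lambda\mu,\qquad(1-\lambda)\big(\bar\pi(y)-\pi_1(a',y)\big)\le\lambda\Lambda.$$
Together these give
$$\pi_1(a',y)-\pi_1(a,y)\ge\frac{\mu}{\mu+\Lambda}\big(\bar\pi(y)-\pi_1(a,y)\big).$$
Such rows $a'$ have total probability above $\eta$. Thus
$$\pi_1(x,y)\ge(1-\delta)\pi_1(a,y)+\delta\bar\pi(y)>u,$$
where the last inequality holds because $y\in Y_1\setminus Z$.

The deviation is profitable in every equilibrium, which is a contradiction. ∎
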